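# Near-Optimal Running Time Bounds for Evolution Strategies with Arbitrary Static Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-size adaptation is considered indispensable in continuous evolutionary optimization, but the running time bounds behind this view concern particular mutation operators or a single dimension. We prove lower bounds that hold for every additive mutation distribution. Let the objective be a polynomial of bounded degree in $n$ variables, let the start be uniform in a ball or a box, and let the target sublevel set be smaller in volume by a factor $e^{nL}$, with $L$ larger than a constant. On the sphere function, $L=\ln(R/\epsilon)$. A (1+1)-ES that switches among $K\le L$ fixed distributions needs $\Omega(nL^2/(K\ln^2L))$ expected evaluations, even if the switching rule knows the optimum. On the sphere function this is tight up to the factor $\ln^2L$. The bound extends to simulated annealing and, with a logarithmic dependence on $\lambda$, to $\lambda$ offspring. For comparison-based, mutation-only algorithms whose memory consists of $q$ points, we prove $\Omega(nL^{3/2}/(q\sqrt K\ln^2L))$ when $q^2K\le L$. Finally, for sufficiently large $n$, the 1/5-rule with uniform mutation in a hypercube and a suitable initial step size solves the sphere function in $O(nL)$ expected evaluations, which answers a question of Jiang, Qian and Tang.

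**Keywords:** Running time analysis · Evolution strategies · Step-size adaptation · Lower bounds

## 1 Introduction

Evolution strategies (ES) optimize a function on $\mathbb R^n$ by adding random vectors to search points and selecting among the results. Almost all of them change the mutation distribution during the run, and the 1/5-rule is the classical way to do so. To measure what such adaptation gains, one has to compare it with the best static distribution, tuned to the problem and to the required precision. Three difficulties arise when that distribution is arbitrary.

- Without isotropy, the distance to the optimum is no longer a Markov chain. Selection can steer the search point into directions that suit the mutation.
- The distribution may have atoms. From some points one step then reaches the optimum, so the logarithmic progress has no uniform upper bound.
- The length of a mutation does not determine the scale at which it is useful, since several long steps can add up to a very short one.

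Write $L=\ln(R/\epsilon)$, where $R$ and $\epsilon$ are the initial and the required distance to the optimum. On the sphere function, Jägersküpper [9] proved that the (1+1)-ES with isotropic mutations needs $\Omega(n)$ steps to halve the distance, and that Gaussian mutation with the 1/5-rule attains this order. Akimoto et al. [1] obtained the expected time $\Theta(nL)$. Teytaud and Gelly [15] proved a lower bound of order $nL$ for general comparison-based methods. These lower bounds also apply to adaptive algorithms, so they do not separate adaptive from static mutation.

Jiang, Qian and Tang [10] gave such a separation for two operators. With constant mutation strength and constant initial distance, Gaussian mutation and uniform mutation in a ball need time exponential in $n$. They left the 1/5-rule with uniform mutation in a hypercube as an open problem. Experiments suggest that many non-isotropic distributions perform about as well as the Gaussian [2].

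Static mutation does far better when it mixes many scales [4, 13]. For example, the non-adaptive method of Golovin et al. [7] solves the sphere function with $O(n\ln^2(nR/\epsilon))$ evaluations. The work closest to ours is that of Dietzfelbinger et al. [3]. For a one-dimensional process whose steps point towards the target and may not overshoot it, they proved that the best static distribution needs time $\Theta(L^2)$. To our knowledge, no lower bound of higher order than $nL$ was known for arbitrary distributions in higher dimensions.

Our lower bounds hold for every polynomial objective of bounded degree and a uniformly random start, with $L$ defined by a volume ratio. First, we show that a (1+1)-ES with $K\le L$ arbitrary mutation operators satisfies

$$K\cdot E(T)=\Omega\!\left(nL^2/\ln^2L\right),$$

however the operators and the acceptance thresholds are chosen. Second, we prove a lower bound of order $nL^{3/2}/\ln^2L$ for comparison-based, mutation-only algorithms with a bounded population and boundedly many operators. Third, on the sphere function we match the first bound up to the factor $\ln^2L$, and we prove the bound $O(nL)$ for the 1/5-rule with hypercube mutation when $n$ is large. In that setting, the 1/5-rule beats the best of all static (1+1)-ES by a factor of at least $L^{1-o(1)}$.

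Section 2 presents the problem, the algorithms and the analysis tools. Section 3 proves the lower bounds. Section 4 proves the upper bounds on the sphere function, and Section 5 concludes.

## 2 Preliminaries

This section defines the problem and the algorithms, and then develops the potential function used in the lower bounds. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in Sections 2–4 are absolute. All decision rules are assumed to be measurable.

### 2.1 Problem

We minimize a polynomial $f:\mathbb R^n\to\mathbb R$ of degree at most $D$, where $D\ge1$. Initial points are uniformly distributed in a centrally symmetric convex body $\chi$, such as a ball or a box, with any center. The target is a sublevel set $S=\{x\mid f(x)\le f^*\}$ with

$$\operatorname{vol}(S)\le e^{-nL}\operatorname{vol}(\chi).\tag{1}$$

The main example is the sphere function, which we write as $f(x)=|x|^2$. There $\chi$ and $S$ are the balls of radii $R$ and $\epsilon$ around the origin, $D=2$ and $L=\ln(R/\epsilon)$.

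### 2.2 Evolution Strategies and 1/5-Rule

An algorithm has $K$ mutation operators $\nu_1,\dots,\nu_K$. These are arbitrary probability distributions. They may depend on $n$, $f$, $\chi$ and $S$, but they are fixed before the initial points are drawn. Static mutation is the case $K=1$.

**Single-Parent ES.** Each $\nu_k$ is a distribution on $(\mathbb R^n)^\lambda$, so the $\lambda$ mutations of one generation may be dependent and differently distributed.

*Initialization:* Draw $\xi_0$ uniformly from $\chi$.

*Control:* Choose an operator $k_t$ and a threshold $\theta_t\in[-\infty,\infty]$. The choice may be random and may use full knowledge of $f$ and of the run so far.

*Mutation:* Draw a fresh sample $(m^1,\dots,m^\lambda)$ from $\nu_{k_t}$. Let $y$ be the best of the points $\xi_t+m^i$, with ties broken by index.

*Selection:* Set $\xi_{t+1}=y$ if $f(y)\le\theta_t$, and $\xi_{t+1}=\xi_t$ otherwise.

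The first hitting time is $T=\min\{t\mid\xi_t\in S\}$, and the cost is $\lambda T$ evaluations. The threshold $\theta_t=f(\xi_t)$ gives the $(1+\lambda)$-ES, and $\theta_t=\infty$ gives the $(1,\lambda)$-ES. Adding an exponential random variable to $f(\xi_t)$ gives simulated annealing, with any cooling schedule.

**Population ES.** Each $\nu_k$ is a distribution on $\mathbb R^n$. The state is a list $(\xi^1,\dots,\xi^q)$. Initially each entry is uniform in $\chi$, with arbitrary dependence between entries.

In step $t$ the algorithm sees $t$, the outcomes of all comparisons between the $f$-values of the current entries, and fresh random numbers. From these it chooses an operator $k$ and a map $\pi:\{1,\dots,q\}\to\{1,\dots,q\}$. The next list is

$$(\xi^{\pi(1)}+m,\ \xi^{\pi(2)},\dots,\xi^{\pi(q)}),\qquad m\sim\nu_k .$$

A step costs one evaluation, and $T$ is the first time at which some entry lies in $S$. With $q=\mu+\lambda$, this covers the $(\mu+\lambda)$-ES and the $(\mu,\lambda)$-ES without recombination, under uniform, ranking or tournament selection of parents.

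**1/5-Rule.** We use the version in [9, 10]. The (1+1)-ES mutates by $\sigma z$, where $z$ has a fixed distribution, and keeps $\sigma$ constant during phases of $n$ steps. It doubles $\sigma$ after a phase with more than $n/5$ successes and halves $\sigma$ after any other phase.

### 2.3 Analysis Tools

We need two classical results.

**Theorem 1 (Warren [17], in the form of [6]).** If $s\ge v$, then $s$ real polynomials of degree at most $D$ in $v$ variables realize at most $(8eDs/v)^v$ sign vectors in $\{-,0,+\}^s$.

By repeating polynomials, the bound $(8eD(1+s/v))^v$ holds for every $s$.

**Theorem 2 (Minkowski–Hlawka [8]).** For every centrally symmetric convex body $\chi\subset\mathbb R^n$ there is a lattice $\Lambda$ of covolume at most $2^n\operatorname{vol}(\chi)$ such that the translates of $\chi$ by $\Lambda$ have disjoint interiors.

**Entropy.** Fix such a lattice and let $G=\mathbb R^n/\Lambda$. The algorithms still run in $\mathbb R^n$, but we reduce random points modulo $\Lambda$ when we take their entropy or condition on them.

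If $X$ has density $\rho$ with respect to the uniform probability measure on $G$, let $h(X)=-\int\rho\ln\rho\le0$. We write $H$ for discrete entropy and $I$ for mutual information. A uniform point of $\chi$ has density at most $2^n$ on $G$. Every point considered below is selected from finitely many independent translates of initial points. Hence its density is bounded and its entropy is finite.

By (1), the image of $S$ in $G$ has measure at most $e^{-nL}$. Since $-h(X)$ is the relative entropy of $X$ with respect to the uniform measure, the data processing inequality gives

$$nL\cdot P(X\in S)\le\ln2-h(X).\tag{2}$$

One step can lower the entropy by a constant, so (2) alone gives only a bound of order $nL$. We therefore measure entropy after blurring the point with random integer combinations of an independent sample of mutations. The blur will add at most $nL/4$ to the entropy, but it makes the entropy much harder to reduce.

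**Potential.** A *menu* $M$ is a random list of $r$ vectors $M^1,\dots,M^r\in\mathbb R^n$, possibly together with some random numbers. Its distribution will be specified in each application. For $b\in\mathbb Z^r$, write $b\cdot M=\sum_k b^kM^k$. For $L\ge30$, put

$$A=\lceil L\rceil,\qquad N=1+\Big\lfloor\frac{nL}{2r\ln A}\Big\rfloor,\qquad\text{so that}\qquad\frac{nL}{2r\ln A}\le N\le nL.\tag{3}$$

Let $W=(W_1,\dots,W_N)$ consist of copies of $M$, and let $C_1,\dots,C_N$ be uniform on $\{1,\dots,A\}^r$. These $2N$ variables are independent of each other and of the run. Put $U_j=\sum_{i\le j}C_i\cdot W_i$, with $U_0=0$. For a random point $X$ independent of $W$ and the $C_j$, define

$$\Phi(X)=\frac1N\sum_{j=1}^Nh(X+U_{j-1}\mid W).$$

This number depends only on the distribution of $X$.

The sample $W$ plays the role of the ghost sample of Vapnik and Chervonenkis [16]; see [14] for an information-theoretic use of such samples. Averaging over $j$ in order to apply the chain rule is familiar from Montanari's pinning argument [12].

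**Lemma 1.** We have $\Phi(X)\ge h(X)$ and

$$P(X\in S)\le\frac14+\frac{\ln2-\Phi(X)}{nL}.$$

**Proof.** Entropy is invariant under translation, so $h(X+U_{j-1}\mid W,C_{<j})=h(X)$. Therefore

$$h(X+U_{j-1}\mid W)-h(X)=I(C_{<j};X+U_{j-1}\mid W)\in[0,(j-1)r\ln A].$$

Averaging over $j$ gives $0\le\Phi(X)-h(X)\le\frac12(N-1)r\ln A\le nL/4$. Now apply (2). ∎

The next lemma bounds the entropy removed by one selection.

**Lemma 2.** Fix a menu $w$. Let $Y$ be a random point with bounded density, and let $B\in\{0,1\}^r$ have any joint distribution with $Y$. Let $C$ be uniform on $\{1,\dots,A\}^r$ and independent of $(Y,B)$. Then

$$h(Y)-h(Y+B\cdot w)\le I(C;B\mid Y+C\cdot w)+\frac rA.$$

**Proof.** Put $Z=Y+C\cdot w$ and $C'=C-B$, so that $Z=(Y+B\cdot w)+C'\cdot w$. Then

$$h(Z)-I(C;Z)=h(Z\mid C)=h(Y),$$

$$h(Z)-I(C';Z)=h(Y+B\cdot w\mid C')\le h(Y+B\cdot w).$$

Subtracting, we get

$$h(Y)-h(Y+B\cdot w)\le\big[H(C')-H(C)\big]+\big[H(C\mid Z)-H(C'\mid Z)\big].$$

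Since $C'\in\{0,\dots,A\}^r$, the first bracket is at most $r\ln(1+1/A)\le r/A$. Since $H(C'\mid Z)\ge H(C'\mid Z,B)=H(C\mid Z,B)$, the second is at most $I(C;B\mid Z)$. ∎

These information terms have a small sum over the whole sample.

**Lemma 3.** Fix the value of $W$. Let $X$ be a random point and $Q$ a random variable with finitely many values, such that $(X,Q)$ is independent of $(C_1,\dots,C_N)$. Then

$$\sum_{j=1}^NI(C_j;Q\mid X+U_j)\le H(Q).$$

**Proof.** The pairs $(X+U_j,C_j)$ and $(X+U_{j-1},C_j)$ determine each other, and $C_j$ is independent of $(Q,X+U_{j-1})$. So the $j$-th term equals $H(Q\mid X+U_j)-H(Q\mid X+U_{j-1})$. The sum telescopes to $H(Q\mid X+U_N)-H(Q\mid X)\le H(Q)$. ∎

## 3 Lower Bounds for Arbitrary Mutation Operators

We now prove the two lower bounds, Theorem 3 for a single parent and Theorem 4 for populations. Both concern the problem of Section 2.1.

### 3.1 Single-Parent ES

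**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $f$ be a polynomial of degree at most $D$, let (1) hold with $L\ge30$, and put $\ell=\ln(DK\lambda L)$. Then every single-parent ES with $K$ operators and $\lambda$ offspring, started uniformly in $\chi$, satisfies

$$P\Big(\lambda T\le\frac{c\,nL^2}{K\ell^2}\Big)\le\frac12.$$

In particular, its expected number of evaluations is $\Omega(nL^2/(K\ell^2))$.

**Proof.** Set $\theta_t=-\infty$ for $t\ge T$, so that $T\le t$ is equivalent to $\xi_t\in S$. Let a menu consist of one independent sample from each operator, so $r=K\lambda$. We may assume that each generation draws a fresh menu $M$ after $(k_t,\theta_t)$ has been chosen, and uses the part that belongs to $k_t$. Then

$$\xi_{t+1}=\xi_t+\beta(\xi_t,k_t,\theta_t;M)\cdot M,$$

where $\beta\in\{0,1\}^r$ marks the accepted mutation and is zero after a rejection.

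Fix $t$, and record the decisions that the algorithm would take on the ghost menus:

$$B_j=\beta(\xi_t,k_t,\theta_t;W_j),\qquad Q=(B_1,\dots,B_N).$$

We first count the possible values of $Q$ for fixed $W$. An infinite threshold acts on finitely many offspring like a suitable finite one. For each of the $K$ values of $k_t$, the value of $Q$ is therefore determined by the signs of polynomials of the forms

$$f(x+m)-f(x+m')\qquad\text{and}\qquad f(x+m)-\theta,$$

where $m$ and $m'$ belong to the same $\lambda$-tuple. There are at most $N\lambda^2$ of them, in the $n+1$ variables $(x,\theta)$. By Theorem 1 and $N\le nL$,

$$H(Q\mid W)\le\ln K+(n+1)\ln\big(8eD(1+L\lambda^2)\big)=O(n\ell).\tag{4}$$

Next we compare $\Phi(\xi_{t+1})$ with $\Phi(\xi_t)$. The menus $M$ and $W_j$ have the same distribution, and each is independent of $(\xi_t,k_t,\theta_t,W_{<j},C_{<j})$. We may thus replace $M$ by $W_j$ in the $j$-th term of $\Phi(\xi_{t+1})$:

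$$\begin{aligned}
h(\xi_{t+1}+U_{j-1}\mid W)&=h(\xi_{t+1}+U_{j-1}\mid W_{<j})\\
&=h(\xi_t+U_{j-1}+B_j\cdot W_j\mid W_{<j})\\
&\ge h(\xi_t+U_{j-1}+B_j\cdot W_j\mid W)\\
&\ge h(\xi_t+U_{j-1}\mid W)-I(C_j;B_j\mid\xi_t+U_j,W)-\frac rA.
\end{aligned}\tag{5}$$

The last line is Lemma 2, applied for each value of $W$.

Replacing $B_j$ by $Q$ can only increase the mutual information. We average (5) over $j$ and use Lemma 3, (3) and (4) to obtain

$$\Phi(\xi_t)-\Phi(\xi_{t+1})\le\frac{H(Q\mid W)}N+\frac rA\le\delta:=\frac{c_1K\lambda\ell^2}{L},\tag{6}$$

where $c_1$ is an absolute constant.

Finally, $\Phi(\xi_0)\ge h(\xi_0)\ge-n\ln2$. By Lemma 1,

$$P(T\le t)\le\frac14+\frac{(n+1)\ln2}{nL}+\frac{t\delta}{nL}.$$

The second term is below $1/8$, and the third is at most $1/8$ when $t\le nL/(8\delta)$. The theorem follows with $c=1/(8c_1)$. ∎

**Remark 1.** On the sphere function with $n\ge2$, the bound on the expectation also holds when $\xi_0$ is uniform on the surface $|x|=R$, where [10] places the start.

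To see this, add to all $\xi_t$ one independent vector that is uniform in the ball of radius $\epsilon$. Apply the proof to the shifted points, with $\chi$ and $S$ replaced by the balls of radii $2R$ and $2\epsilon$. Inequality (6) is unchanged. A ball of radius $\epsilon$ contains at most a fraction $(\epsilon/R)^{n-1}$ of the surface, so the shifted start has density at most $4^ne^L$ on $G$. For $t\le nL/(8\delta)$ this gives

$$P(T\le t)\le\frac14+\frac1n+\frac{(2n+1)\ln2}{nL}+\frac18<0.95.$$

**Remark 2.** Some restriction on $f$ is necessary. On $[0,1)^n$, let $f$ count the ones among the first $b$ binary digits of all coordinates, and let $f=nb+1$ elsewhere. Draw mutations uniformly from the $nb$ vectors $-2^{-j}e_i$ and use $\theta_t=f(\xi_t)-1$. A mutation is accepted exactly when the corresponding digit is one, and it then clears that digit. By the coupon collector bound, the set $\{f\le0\}$ of volume $2^{-nb}$ is reached in expected time $O(nb\ln(nb))$.

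### 3.2 Population ES

A population can keep both a parent and its offspring and decide between them later. To handle this, we treat a window of consecutive steps as one move.

**Theorem 4.** There are absolute constants $c,L_0>0$ with the following property. Let $f$ be a polynomial of degree at most $D\le L$, let (1) hold with $L\ge L_0$, and suppose that $q^2K\le L$. Then every population ES with $q$ stored points and $K$ operators satisfies

$$P\Big(T\le\frac{c\,nL^{3/2}}{q\sqrt K\,\ln^2L}\Big)\le\frac12.$$

**Proof.** Add one entry to the list. It starts as a copy of the first entry and in each step receives a best entry of the previous list. The result is a population ES of size $p=q+1$ whose list contains a point of $S$ at all times $t\ge T$.

Divide the run into windows of

$$\tau=\big\lceil\sqrt{L/K}/q\big\rceil\le2\sqrt{L/K}/q$$

steps. A menu contains, for each of the $\tau$ steps, one independent sample from each operator and the random numbers of that step. Thus $r=K\tau\le2L$.

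For a random list $\mathcal P=(\xi^1,\dots,\xi^p)$, define

$$\Psi(\mathcal P)=\inf_J\Phi(\xi^J),$$

where $J$ ranges over all random indices jointly distributed with $\mathcal P$. Fix a window with input list $\mathcal P$ and output list $\mathcal P'$. We claim that

$$\Psi(\mathcal P')\ge\Psi(\mathcal P)-O(\ln^2L).\tag{7}$$

*Counting decisions.* Run the window from $\mathcal P$ with a menu $w$. By tracing ancestors, we write each output entry as $\xi^a+b\cdot w$ with $a\le p$ and $b\in\{0,1\}^r$. Call the list of these $p$ pairs $(a,b)$ the *table* of $w$. Let $Q$ consist of the tables of $W_1,\dots,W_N$, each run from the same input $\mathcal P$.

An ancestral line uses at most one mutation from each step. So every point that occurs in the window is given by one of at most $p(K+1)^\tau$ expressions $\xi^a+b\cdot w$. For fixed $W$, the value of $Q$ is therefore determined by the signs of at most $Np^2(K+1)^{2\tau}$ polynomials in the $np$ coordinates of $\mathcal P$. By Theorem 1,

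$$H(Q\mid W)\le np\ln\big(8eD(1+Lp(K+1)^{2\tau})\big)=O(np\tau\ln L).\tag{8}$$

*Replacing the menu.* Let $X'$ be the entry of $\mathcal P'$ selected by some random index. Only its distribution matters, so we may assume that the index is a function of $\mathcal P'$ and an independent random number. Apply the same rule, with a fresh random number, to the output produced by $W_j$. Let $J_j$ be the selected index and $(a_j,B_j)$ its pair in the table. Put

$$Y_j=\xi^{a_j}+U_{j-1},\qquad Z_j=\xi^{a_j}+U_j.$$

Exactly as in (5),

$$h(X'+U_{j-1}\mid W)\ge h(Y_j\mid W)-I(C_j;B_j\mid Z_j,W)-\frac rA.\tag{9}$$

The ancestor $a_j$ now depends on $W_j$, so both terms on the right need a further estimate.

*The entropy term.* Given $W_{<j}$, the point $Y_j$ is a function of $(\mathcal P,C_{<j},a_j)$, and $W_j$ is independent of $(\mathcal P,C_{<j})$. Hence $I(Y_j;W_j\mid W_{<j})\le\ln p$. The menus $W_{>j}$ are independent of $(Y_j,W_{\le j})$, so

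$$h(Y_j\mid W)\ge h(Y_j\mid W_{<j})-\ln p.$$

The pair $(\mathcal P,a_j)$ is independent of $(W_{<j},C_{<j})$, and its distribution does not depend on $j$. The average of $h(Y_j\mid W_{<j})$ over $j$ is therefore the value of $\Phi$ at the distribution of $\xi^{a_1}$. Consequently,

$$\frac1N\sum_jh(Y_j\mid W)\ge\Psi(\mathcal P)-\ln p.\tag{10}$$

*The information term.* Fix $j$ and the value of $W$, and let $E_i$ be the indicator of the event $a_j=i$. Since $B_j$ is a function of $(Q,J_j)$, the chain rule gives

$$\begin{aligned}
I(C_j;B_j\mid Z_j)&\le I(C_j;a_j,Q,J_j\mid Z_j)\\
&\le2\ln p+\sum_iP(a_j=i)\,I(C_j;Q\mid\xi^i+U_j,\ a_j=i)\\
&\le2\ln p+\sum_iI(C_j;Q\mid\xi^i+U_j,E_i)\\
&\le2\ln p+\sum_i\big[I(C_j;Q\mid\xi^i+U_j)+H(E_i)\big].
\end{aligned}$$

We have $\sum_iH(E_i)\le\ln p+1$, because $-(1-u)\ln(1-u)\le u$ on $[0,1]$. Applying Lemma 3 to each $\xi^i$ and averaging over $W$, we obtain

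$$\frac1N\sum_jI(C_j;B_j\mid Z_j,W)\le3\ln p+1+\frac{p\,H(Q\mid W)}N.\tag{11}$$

By (3) and (8), the last term is $O(p^2K\tau^2\ln^2L/L)=O(\ln^2L)$. Also $r/A\le2$. So (9)–(11) give $\Phi(X')\ge\Psi(\mathcal P)-c_2\ln^2L$ for an absolute constant $c_2$. This proves (7).

Any point selected from the initial list has density at most $p2^n$ on $G$, so initially $\Psi\ge-n\ln2-\ln p$. After $v$ windows, apply Lemma 1 to a best entry:

$$P(T\le v\tau)\le\frac14+\frac{(n+1)\ln2+\ln p}{nL}+\frac{vc_2\ln^2L}{nL}.$$

Take $v=\lfloor nL/(8c_2\ln^2L)\rfloor$. If $L_0$ is large enough, the right side is at most $1/2$ and $v=\Omega(nL/\ln^2L)$. Since $\tau\ge\sqrt{L/K}/q$, the theorem follows. ∎

## 4 On the Effectiveness of Adaptation

This section gives upper bounds for the (1+1)-ES on the sphere function. Throughout, $z$ is uniform in the hypercube $[-\sqrt3,\sqrt3]^n$.

For $x\ne0$ and a step size $\sigma$, put

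$$\alpha=\frac{n\sigma}{|x|},\qquad\zeta=-\frac{\langle x,z\rangle}{|x|},\qquad g=\zeta-\frac{\alpha|z|^2}{2n}.$$

Then $|x+\sigma z|^2=|x|^2(1-2\alpha g/n)$. So the step succeeds exactly when $g\ge0$, and in that case $\ln|x|$ decreases by at least $\alpha g/n$.

**Lemma 4.** The following hold for every $x\ne0$.

1. If $\alpha\le1/15$, then $P(g\ge0)\ge2/5$ and $P(g\ge1/10)\ge3/10$.
2. If $n\ge10^8$, then $P(0\le g<1/100)\le1/20$ for every $\alpha>0$.

**Proof.** The variable $\zeta$ is symmetric and log-concave with variance 1. Its density is therefore at most 1 [11, Lemma 5.5]. Since $|z|^2\le3n$, the condition $\alpha\le1/15$ implies $g\ge\zeta-1/10$. This proves the first claim.

For the second claim, note that $\operatorname{Var}(z_i^2)=4/5$. By Chebyshev's inequality, $\big||z|^2/n-1\big|\le10^{-3}$ except with probability $1/100$. Suppose that this estimate holds. If $\alpha\le20$, then $0\le g<1/100$ confines $\zeta$ to a fixed interval of length $3/100$. If $\alpha>20$, then $g\ge0$ requires $\zeta>9$, which has probability at most $1/81$. In both cases the total probability is below $1/20$. ∎

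We first show that Theorem 3 is nearly tight for every $K\le L$. The construction divides the usual mixture of scales [3, 7, 13] among the operators.

**Theorem 5.** For every $n$ and $1\le K\le L$, there is a (1+1)-ES with $K$ operators that minimizes the sphere function from any $|\xi_0|\le R$ with $E(T)=O(nL^2/K)$. Its choice of operator depends only on $f(\xi_t)$.

**Proof.** For $0\le j<\lceil L\rceil$, let level $j$ be the set $\{x\mid Re^{-j-1}<|x|\le Re^{-j}\}$, and put $\sigma_j=Re^{-j}/(45n)$. Split the levels into $K$ nonempty groups of size at most $\lceil L/K\rceil$. Operator $k$ picks $j$ uniformly from group $k$ and outputs $\sigma_jz$. The algorithm uses the operator whose group contains the current level.

On level $j$, the step size $\sigma_j$ gives $1/45\le\alpha\le1/15$. By Lemma 4, each step decreases $\ln|\xi_t|$ by at least $1/(450n)$ with probability at least $3/(10\lceil L/K\rceil)$. After at most $450n$ such decreases the level is left for good. Hence $E(T)\le1500\,n\lceil L\rceil\lceil L/K\rceil$. ∎

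Next we settle the question on hypercube mutation from [10]. The potential in the proof penalizes a badly scaled step size, an idea taken from Akimoto et al. [1]. We have not optimized the lower limit on $n$.

**Theorem 6.** Let $n\ge10^8$, $0<\epsilon<R$ and $0<|\xi_0|\le R$. On the sphere function, the (1+1)-ES with uniform mutation in a hypercube, adapted by the 1/5-rule from any $\sigma_0>0$, satisfies

$$E(T\mid\xi_0)=O\Big(n\Big(1+L+\Big|\ln\frac{n\sigma_0}{|\xi_0|}\Big|\Big)\Big).$$

**Proof.** Call a phase *regular* if both of the following hold.

1. At most $n/10$ of its steps have $0\le g<1/100$.
2. More than $n/5$ of its steps are successful or have $\alpha>1/15$.

By Lemma 4 and the Azuma–Hoeffding inequality, a phase is irregular with probability at most $e^{-n/200}+e^{-2n/25}\le1/4$, whatever happened before it.

At the start of each phase define

$$V=\ln|\xi|+\kappa\,|\ln(60\alpha)|,\qquad\kappa=10^{-6}.$$

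Let $\alpha$ denote the value at the start of a phase, and let $\Delta\ge0$ be the decrease of $\ln|\xi|$ during the phase. The next phase starts with $\alpha'=2^{\pm1}e^\Delta\alpha$. Hence in every phase

$$V'-V\le-\Delta+\kappa(\Delta+\ln2)\le-\Delta/2+\kappa\ln2.\tag{12}$$

In a regular phase we have $V'-V\le-\kappa\ln2$, as the following three cases show.

- Suppose that $\sigma$ is doubled and $\alpha\le1/120$, or that $\sigma$ is halved and $\alpha\ge1/30$. Then $|\ln(60\alpha')|\le|\ln(60\alpha)|-\ln2+\Delta$, which gives the claim.
- Suppose that $\sigma$ is doubled and $\alpha>1/120$. By property 1, more than $n/10$ steps have $g\ge1/100$. The normalized step size does not decrease within a phase, so $\Delta\ge1/120000>4\kappa\ln2$. Now apply (12).
- Suppose that $\sigma$ is halved and $\alpha<1/30$. By property 2, the normalized step size exceeds $1/15$ during the phase. So $\Delta>\ln2$, and (12) applies again.

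The number of regular phases minus the number of irregular phases has increments $\pm1$ and drift at least $1/2$. By optional stopping, it reaches $u=\lceil(V_0-\ln\epsilon)/(\kappa\ln2)\rceil$ after at most $2u$ phases in expectation; here we may assume $|\xi_0|>\epsilon$. At that time $\ln|\xi|\le V\le\ln\epsilon$. Each phase has $n$ steps, and $V_0-\ln\epsilon\le L+\kappa|\ln(60n\sigma_0/|\xi_0|)|$. ∎

**Corollary 1.** Consider the sphere function with $\xi_0$ uniform in the ball of radius $R$ and $L\ge30$.

1. For all $n$ and $1\le K\le L$, the infimum of $E(T)$ over all (1+1)-ES with $K$ operators is $\Omega(nL^2/(K\ln^2L))$ and $O(nL^2/K)$.
2. A (1+1)-ES with $E(T)=O(nL)$ needs $\Omega(L/\ln^2L)$ operators.
3. For $n\ge10^8$, the 1/5-rule with hypercube mutation and $\sigma_0=R/n$ is faster in expectation than every static (1+1)-ES by a factor $\Omega(L/\ln^2L)$.

**Proof.** With $D=2$, $\lambda=1$ and $K\le L$, we have $\ell\le3\ln L$ in Theorem 3. Together with Theorem 5 this gives the first claim, which implies the second. For the third, $E(\ln(R/|\xi_0|))=1/n$, so Theorem 6 gives $E(T)=O(nL)$. ∎

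## 5 Conclusion

We have shown that no design of a static mutation distribution can replace step-size adaptation. On the sphere function with a random start, the best (1+1)-ES with $K\le L$ operators has running time $nL^2/K$, up to a factor $O(\ln^2L)$. The lower bound holds on every polynomial of bounded degree, under any rule for choosing operators and acceptance thresholds. Comparison-based, mutation-only populations of bounded size with static mutation need $\Omega(nL^{3/2}/\ln^2L)$ evaluations. In large dimension, the 1/5-rule solves the sphere function in time $O(nL)$ even with the non-isotropic hypercube operator.

Two gaps remain. We do not know whether the factor $\ln^2L$ can be removed, although it is absent for the one-dimensional process of [3]. We also do not know whether the exponent $3/2$ for populations can be raised to 2. It would further be interesting to know which forms of recombination escape these bounds; the information-theoretic bounds of Fournier and Teytaud [5] cover such algorithms but are only linear in $L$.
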